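# Exact continua of bump amplitudes for concave firing rates with a corner, and none for generic smooth ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ring network with a continuum of stationary bump amplitudes can store both the position of a cue and the certainty attached to it. Carroll, Josić and Kilpatrick obtained such a continuum by matching a cosine weight function to a piecewise linear firing rate. We ask whether synaptic tuning can achieve the same when the firing rate is prescribed and nonlinear. We allow any even, integrable, translation invariant weight function and any uniform input.

Suppose the rate vanishes below threshold, has a corner there, and is smooth and strictly concave with positive slope above it. For every suprathreshold amplitude, we construct a bounded weight function with an exact, locally attracting, two-dimensional family of bumps. Their amplitudes fill an interval, possibly short, that starts at the given value. Convex rates with a corner admit the same construction at small amplitudes.

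In contrast, for a Baire-generic smooth, bounded, increasing rate, no weight function in our class works. The amplitude is then constant on every connected set of stationary states.

## 1 Introduction

During the delay of a spatial working memory task, prefrontal neurons tuned to the cued location keep firing (Funahashi et al. 1989). Recurrent network models describe this activity as a bump whose position stores the cue (Amari 1977; Compte et al. 2000). Translation symmetry supplies a continuum of positions. It does not supply a continuum of amplitudes, so a typical model forgets how strong the cue was.

Carroll et al. (2014) showed that a ring network can retain this information as well. Their firing rate is linear over a range above threshold, and their cosine weight function is matched to its gain. The stationary bumps then fill a disc, whose radial coordinate represents certainty. The construction uses the linearity of the firing rate in an essential way.

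Later work has changed the architecture or given up the exact continuum. Wojtak et al. (2021) obtain continuous integration by coupling two fields through balanced local feedback. Kutschireiter et al. (2023) represent certainty by an amplitude that relaxes slowly. Cihak and Kilpatrick (2024) use a staircase firing rate to store finitely many amplitudes robustly, and show how perturbations of the piecewise linear rate destroy the disc. Networks of nonlinear neurons can also be tuned to approximate line attractors (Seung et al. 2000; see also Ságodi et al. 2024). These results leave open whether, in the original model, a curved firing rate can be compensated exactly by retuning the synapses.

Counting parameters does not settle the question. A continuum imposes one condition for each amplitude, and the weight function offers one free value for each distance. We find that the answer depends on how firing begins at threshold.

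Our first result (Theorem 1) concerns rates that have a corner at threshold and are smooth and increasing above it. If such a rate is strictly concave, an exact attracting continuum can be placed at any suprathreshold amplitude. If it is convex, one can be placed at small amplitudes. The interval of amplitudes may be short.

Our second result (Theorem 2) concerns smooth bounded rates. For a Baire-generic one, no even integrable weight function gives a continuum of amplitudes, however short, stable or not. This holds although infinitely many weights may be adjusted after the rate is known.

## 2 Ring networks with graded amplitudes

We study the neural field

$$\partial_t u(x,t)=-u(x,t)+\int_{-\pi}^{\pi}w(x-y)f(u(y,t))\,dy+h \tag{2.1}$$

on $\mathbb T=\mathbb R/2\pi\mathbb Z$. The weight function $w\in L^1(\mathbb T)$ is even. The uniform input $h$ is equivalent to a shift of the threshold. States lie in $C(\mathbb T)$. We write $\|\cdot\|$ for the supremum norm and $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product.

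Stationary solutions satisfy

$$U=h+w*f(U), \tag{2.2}$$

and the *amplitude* of $U$ is $\max U$. The linearization at $U$ is

$$\mathcal L\phi=-\phi+w*(f'(U)\phi).$$

Equation (2.2) also describes the stationary states of the excitatory-inhibitory network of Carroll et al. (2014), with $w=w_{ee}-w_{ie}*w_{ei}$.

Their construction can be summarized as follows. Suppose that

$$f(h+u)-f(h-u)=su\qquad(0\le u\le b) \tag{2.3}$$

for some $s>0$. Then $\int f(h+A\cos y)\cos y\,dy=\pi sA/2$ for $0\le A\le b$. Hence all the bumps $h+A\cos x$ are stationary when $w=\frac{2}{\pi s}\cos x$. Their network is the case in which $h$ equals the threshold and $f$ is linear just above it. Below we do not assume (2.3).

## 3 Neutral stability from a corner at threshold

We say that $f$ has a *corner at $\theta$* if it is continuous, vanishes on $(-\infty,\theta]$, and is $C^\infty$ on $[\theta,\infty)$ with strictly positive derivative. Derivatives at $\theta$ are taken from the right.

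**Theorem 1.** *Let $f$ have a corner at $\theta$, let $b>0$, and suppose $f$ is not affine on $[\theta,\theta+b]$. Assume that on this interval either*

*(i) $f$ is concave, or*

*(ii) $f$ is convex and $16\,b\max f''\le f'(\theta)$.*

*Then there are $h\in\mathbb R$, an even $w\in L^\infty(\mathbb T)$, a number $\sigma_1>0$, and a $C^1$ curve $U_\sigma$, $0\le\sigma\le\sigma_1$, of even stationary solutions with the following properties.*

*(a) $U_\sigma$ exceeds $\theta$ exactly on an interval $(-a(\sigma),a(\sigma))$ and decreases on $[0,a(\sigma)]$. The amplitude of $U_0$ is $\theta+b$. The amplitude and the half-width $a$ have nonzero derivatives in $\sigma$. In case (i) both increase.*

*(b) At each $U_\sigma$, zero is an eigenvalue of $\mathcal L$ of algebraic and geometric multiplicity two. The rest of the spectrum lies in $(-\infty,-c]$ for some $c>0$.*

*(c) For $0<\sigma<\sigma_1$, every solution of (2.1) that starts close enough to a translate of $U_\sigma$ stays close to it and converges exponentially to a translate of some $U_{\sigma'}$.*

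Case (i) covers the rectified forms of $\tanh u$, $u/(1+u)$ and $\log(1+u)$, for every $b$. More generally, suppose $f$ has a corner and its restriction to $[\theta,\infty)$ is analytic at $\theta$. Then for small $b$ it satisfies (i), (ii) or (2.3) with $h=\theta$. Every such rate therefore supports a continuum of amplitudes.

The idea goes back to Amari (1977). For a step nonlinearity, he showed that the stability of a bump's width is set by $w(2a)$, the weight joining its two edges. A slightly wider bump feels weights at distances that did not matter to the narrower one. We choose these new weights so that each wider bump remains stationary. With a corner in place of a step, $w(2a)$ acts only on the third derivative of the existence condition. We must therefore start from a bump at which the first two derivatives vanish.

After shifting $u$ and $h$ and rescaling $f$ and $w$, we may assume that $\theta=0$ and $f'(0)=1$.

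### 3.1 A Degenerate Stationary Bump

For $a\in[\pi/2,\pi)$ let

$$U(x)=B(\cos x-\cos a),\qquad B=\frac{b}{1-\cos a}\le b.$$

Let $D=f'(U)$ on $[-a,a]$ and $D=0$ elsewhere. Put $d_j=\int D\cos jx\,dx$ and $\psi=d_1\cos x-d_2$. Define

$$p=-U'(a),\qquad q=\psi(a),\qquad \Gamma=\frac{2q^3}{p}+\int_{-a}^{a}f''(U)\psi^3\,dx. \tag{3.1}$$

**Lemma 1.** *There is an $a\in(\pi/2,\pi)$ with $\Gamma=0$, $q\ne0$, $\psi(0)>0$ and $d_2<0$. In case (i), $q>0$.*

*Proof.* Let $d\eta=Bf''(U(x))\,dx$ on $[0,a]$. This measure is nonzero and has one sign. Since $D'\,dx=-\sin x\,d\eta$, integration by parts gives

$$d_1=2\sin a+2\!\int\!\sin^2x\,d\eta,\qquad d_2=2\sin a\cos a+2\!\int\!\sin^2x\cos x\,d\eta. \tag{3.2}$$

It follows that

$$q=-2\!\int\!\sin^2x\,(\cos x-\cos a)\,d\eta,\qquad q\sin a+\int\psi\sin^2x\,d\eta=0. \tag{3.3}$$

Using $p=B\sin a$ and the second identity in (3.3), we obtain

$$\frac{B\Gamma}{2}=\frac{q^3}{\sin a}+\int\psi^3d\eta=\int\psi\left(\psi^2-\frac{q^2\sin^2x}{\sin^2a}\right)d\eta. \tag{3.4}$$

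By (3.3), $q$ has the sign opposite to $\eta$ and has a nonzero limit as $a\to\pi$. Thus, as $a\to\pi$, $\Gamma\to+\infty$ in case (i) and $\Gamma\to-\infty$ in case (ii).

*Case (i).* Here $\eta\le0$ and $q>0$. At $a=\pi/2$ we have $d_1=\int D\cos x>0$. Hence $\psi>q$ on $[0,a)$, and (3.4) gives $\Gamma<0$.

Let $\hat a$ be the first $a\in(\pi/2,\pi)$ at which $\psi(0)=0$, and put $\hat a=\pi$ if there is none. If $\hat a<\pi$, then at $a=\hat a$ the function $\psi$ is a positive multiple of $1-\cos x$. So $\psi/\sin x$ is strictly increasing, and (3.4) gives $\Gamma>0$.

In either event $\Gamma$ has a zero in $(\pi/2,\hat a)$. At this zero $\psi(0)$ and $\psi(a)$ are positive. Since $\psi$ is affine in $\cos x$, also $-d_2=\psi(\pi/2)>0$.

*Case (ii).* Here $\eta\ge0$, $q<0$ and $d_1>0$. The mass $\varepsilon$ of $\eta$ is at most $\pi b\max f''<1/5$.

At $a=2\pi/3$, (3.2) gives $d_2\le-\sqrt3/2+2\varepsilon<0$. Also $\psi\ge q$ on $[0,a]$. By (3.3) and Hölder's inequality,

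$$|q|\sin a\le\int\psi_+\,d\eta\le\varepsilon^{2/3}\left(\int\psi_+^3\,d\eta\right)^{1/3}.$$

Therefore

$$\frac{B\Gamma}{2}\ge|q|^3\left(\frac{\sin^3a}{\varepsilon^2}-\varepsilon-\frac1{\sin a}\right)>0.$$

Let $\hat a$ be the first $a\in(2\pi/3,\pi)$ at which $d_2=0$, and put $\hat a=\pi$ if there is none. If $\hat a<\pi$, then at $a=\hat a$ we have $\psi=d_1\cos x$ and $\cos a\le-1/2$. Equation (3.2) gives $\sin a\le2\varepsilon$, so

$$\frac{B\Gamma}{2}\le d_1^3\left(\varepsilon-\frac1{16\varepsilon}\right)<0.$$

In either event $\Gamma$ has a zero in $(2\pi/3,\hat a)$. There $d_2<0$ and $\psi(0)=d_1-d_2>0$. ∎

Fix this $a$ and mark the associated quantities with a star. Choose $\bar a\in(a_*,\pi)$. Until Section 3.4 we work on the interval $\Omega=[-\bar a,\bar a]$, with weight functions defined on the line. Set

$$m_*=\int_\Omega f(U_*),\qquad w_1=\frac1{\int D_*\sin^2x},\qquad w_0=\frac{-d_2}{d_1^2-d_0d_2},\qquad h=-B\cos a_*-w_0m_*.$$

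The denominator $d_1^2-d_0d_2=\int D_*\psi_*$ is positive because $d_2<0$.

Let $W_0$ be the integral operator on $\Omega$ with kernel $w_0+w_1\cos(x-y)$. Integration by parts gives $\int f(U_*)\cos x=B/w_1$, and direct expansion gives $\int D_*\psi_*\cos x=d_1/w_1$. Hence

$$U_*=h+W_0f(U_*),\qquad \psi_*=W_0(D_*\psi_*),\qquad \sin x=W_0(D_*\sin x).$$

The self-adjoint operator $D_*^{1/2}W_0D_*^{1/2}$ has rank at most three. It has eigenvalue $1$ on $D_*^{1/2}\psi_*$ and on $D_*^{1/2}\sin x$. To locate the other even eigenvalue, take $\phi=\cos x-d_1/d_0$, so that $\int D_*\phi=0$. The Rayleigh quotient of $D_*^{1/2}\phi$ is

$$w_1\int D_*\phi^2\le w_1\int D_*\cos^2x=1+w_1d_2<1.$$

We conclude that

$$D_*^{1/2}W_0D_*^{1/2}\ \text{has the double eigenvalue }1,\text{ and its other eigenvalues are below }1. \tag{3.5}$$

In case (ii) we now replace $\psi_*$ by $-\psi_*$. In both cases we then have

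$$q_*>0,\qquad \Gamma_*=0,\qquad \psi_*(0)\neq0,\qquad \kappa:=\int D_*\psi_*\ne0.$$

### 3.2 Branches of Bumps

Let $\ell_*=2a_*$, $K\ge1$ and $\delta>0$. Call $v$ *admissible* if it is smooth, even, bounded by $K$, and supported in $\ell_*\le|x|\le\ell_*+\delta$. Let $V$ be the integral operator on $\Omega$ with kernel $v(x-y)$, and put $W=W_0+V$. Then

$$\|V\phi\|\le2K\delta\|\phi\|,\qquad \|V\phi\|\le K\|\phi\|_1. \tag{3.6}$$

We will choose $K$ first and $\delta$ afterwards. We write $o(1)$ for a quantity that tends to zero as $\delta\to0$ with $K$ fixed. The constants in $O(\cdot)$ are independent of $K$, once $\delta$ is small in terms of $K$. All estimates are uniform over admissible $v$ and over $|\sigma|\le\delta p_*/q_*$.

We look for an even $U\in C(\Omega)$ and a number $\mu$ with

$$U=h+\mu+Wf(U),\qquad \int_\Omega f(U)=m_*+\kappa\sigma. \tag{3.7}$$

Here $\mu$ is the extra input needed to hold a bump of the given total activity. Our aim is to make $\mu$ vanish identically. Dots denote derivatives in $\sigma$.

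**Lemma 2.** *For small $\delta$, system (3.7) has a unique solution in a fixed neighborhood of $(U_*,0)$. It is smooth in $(x,\sigma)$, and*

$$U=U_*+o(1)\ \text{in }C^1(\Omega),\qquad \psi:=\dot U=\psi_*+o(1)\ \text{in }C(\Omega).$$

*In particular $U$ has exactly two zeros $\pm a(\sigma)$, and they are simple.*

*If two admissible functions agree on $[-\ell,\ell]$, then their solutions have the same $\mu$, the same $a$, and the same restriction to $[-a,a]$, whenever $2a(\sigma)\le\ell$ for one of them.*

*Proof.* On even functions, the operator

$$(\phi,\nu)\mapsto\left(\phi-\nu-W_0(D_*\phi),\ \int D_*\phi\right) \tag{3.8}$$

is a finite rank perturbation of the identity. Suppose it annihilates $(\phi,\nu)$. Pairing the first component with $D_*\psi_*$ gives $\kappa\nu=0$. By (3.5), $\phi$ is then a multiple of $\psi_*$, and the second component forces $\phi=0$. So (3.8) is invertible.

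Since $U_*$ vanishes at only two points,

$$\frac{\|f(U)-f(\tilde U)-D_*(U-\tilde U)\|_1}{\|U-\tilde U\|}\to0\qquad\text{as }U,\tilde U\to U_*. \tag{3.9}$$

By (3.6), (3.9) and the contraction principle, (3.7) has a locally unique solution, and $\|U-U_*\|+|\mu|=o(1)$.

This solution is smooth in $x$ because the kernel is. Write $D=f'(U)$, which is zero where $U<0$. As $f(U)$ vanishes near the ends of $\Omega$,

$$U_x=\partial_xW_0f(U)+V(DU_x).$$

With (3.6), this gives closeness in $C^1$.

Near such a $U$, the zero $a$ is a $C^k$ function of $U\in C^k(\Omega)$, and

$$Wf(U)=\int_{-a}^a\bigl(w_0+w_1\cos(\cdot-y)+v(\cdot-y)\bigr)f(U(y))\,dy.$$

Hence (3.7) is a $C^k$ equation in $C^k(\Omega)\times\mathbb R$. Its linearization is (3.8) with $W,D$ in place of $W_0,D_*$. On $C(\Omega)\times\mathbb R$ this is an $o(1)$ perturbation of (3.8), so

$$\|\phi\|+|\nu|\le O(1)\left(\|\phi-\nu-W(D\phi)\|+\left|\int D\phi\right|\right). \tag{3.10}$$

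On $C^k(\Omega)\times\mathbb R$ it is an injective compact perturbation of the identity, hence invertible. The implicit function theorem gives smoothness in $\sigma$. Differentiating (3.7) yields

$$\psi=\dot\mu+W(D\psi),\qquad\int D\psi=\kappa, \tag{3.11}$$

and (3.10) shows that $\psi=\psi_*+o(1)$.

For the last assertion, let $\tilde W$ come from the second admissible function and set $\tilde U=h+\mu+\tilde Wf(U)$. Then $\tilde U=U$ on $[-a,a]$. Moreover $\tilde U=U_*+o(1)$ in $C^1$, so $\tilde U$ decreases on $[a,\bar a]$ and is negative outside $[-a,a]$. Thus $f(\tilde U)=f(U)$. By uniqueness, $(\tilde U,\mu)$ is the solution belonging to $\tilde W$. ∎

Define $p,q,\Gamma$ along the branch by (3.1), with $\psi=\dot U$. Differentiating $U(a)=0$ gives $\dot a=q/p=q_*/p_*+o(1)$. Thus the width $\ell=2a$ can also serve as a parameter, and its range contains $[\ell_*,\ell_*+\delta]$.

By Lemma 2, the value of $\Gamma$ at width $\ell$ depends only on the restriction of $v$ to $[-\ell,\ell]$. Comparing with $v=0$ for $\sigma\le0$, we also find that

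$$\mu=\dot\mu=\Gamma=0\qquad\text{at }\sigma=0. \tag{3.12}$$

### 3.3 Tuning the Weight Function

The next lemma shows how the weight joining the two edges controls $\mu$.

**Lemma 3.** *Along the branch,*

$$\kappa\ddot\mu=-\Gamma,\qquad \frac{d\Gamma}{d\ell}=\frac{8q^3}{p}\,v(\ell)+O(1). \tag{3.13}$$

*Proof.* Let $\chi=\ddot U$, and let $\mathbf 1$ denote the indicator of $[-a,a]$. Because the edges move, the second derivative of $f(U)$ in $\sigma$ is $D\chi+S$, where

$$S=\mathbf 1f''(U)\psi^2+\frac{q^2}{p}(\delta_a+\delta_{-a})$$

and $\delta_{\pm a}$ are point masses. Differentiating (3.11) gives

$$\chi=\ddot\mu+W(D\chi+S),\qquad\int(D\chi+S)=0. \tag{3.14}$$

Pair the first equation with $D\psi$ and use $W(D\psi)=\psi-\dot\mu$. The result is $0=\kappa\ddot\mu+\langle\psi,S\rangle$, which is the first claim.

For the second claim we isolate the terms of $\psi_x$, $U_{xx}$ and $\chi$ that depend pointwise on $v$. In the sense of distributions,

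$$\begin{aligned}
(D\psi)_x&=q(\delta_{-a}-\delta_a)+\mathbf 1f''(U)U_x\psi+D\psi_x,\\
(DU_x)_x&=p(\delta_{-a}+\delta_a)+\mathbf 1f''(U)U_x^2+DU_{xx}.
\end{aligned}$$

We have $\psi_x=O(1)+V((D\psi)_x)$ and $U_{xx}=O(1)+V((DU_x)_x)$. By (3.6), these equations first give $\psi_x,U_{xx}=O(K)$. Substituting this bound back, with $K^2\delta\le1$, gives

$$\begin{aligned}
\psi_x&=q\,[v(x+a)-v(x-a)]+O(1),\\
U_{xx}&=p\,[v(x+a)+v(x-a)]+O(1).
\end{aligned}$$

Next let $y=\frac{q^2}{p}[v(x+a)+v(x-a)]$, so that $\|y\|_1=O(K\delta)$. By (3.14), the function $\phi=\chi-y$ satisfies $\int D\phi=O(1)$ and

$$\phi-\ddot\mu-W(D\phi)=W(Dy)+W_0S+V(\mathbf 1f''(U)\psi^2)=O(1).$$

Thus $\chi=y+O(1)$ by (3.10). In particular $\|\chi\|_1=O(1)$.

Evaluate these formulas at $x=a$, recalling that $v(0)=0$ and $\dot a=q/p$. We get

$$\begin{aligned}
\dot q&=\chi(a)+\dot a\,\psi_x(a)=\frac{2q^2}{p}v(\ell)+O(1),\\
\dot p&=-\psi_x(a)-\dot a\,U_{xx}(a)=-2q\,v(\ell)+O(1).
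\end{aligned}$$

The integral in (3.1) has derivative

$$2\dot af''(0)q^3+\int_{-a}^a\left(f'''(U)\psi^4+3f''(U)\psi^2\chi\right)dx=O(1).$$

Hence

$$\dot\Gamma=\frac{6q^2\dot q}{p}-\frac{2q^3\dot p}{p^2}+O(1)=\frac{16q^4}{p^2}v(\ell)+O(1).$$

Dividing by $\dot\ell=2q/p$ completes the proof. ∎

We now hold $\Gamma$ near zero by switching the sign of $v$ rapidly, as in the chattering constructions of control theory.

Let $\gamma=6q_*^3/p_*$, so that $8q^3/p\in[\gamma,2\gamma]$ for small $\delta$. Let $A\ge\gamma$ bound the remainder in (3.13). Since $A$ does not depend on $K$, we may take $K=2A/\gamma$. We then fix $\delta$ small.

Divide $[\ell_*,\ell_*+\delta]$ into $n$ equal steps. On each step choose a smooth function $\zeta$ with compact support in its interior, values in $[0,1]$, and mean at least $1/2$. We define $v_n$ one step at a time and extend it evenly. The value of $\Gamma$ at the left end of a step is already determined by the earlier steps. If it is nonnegative, put $v_n=-K\zeta$ on this step. Otherwise put $v_n=K\zeta$.

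By (3.13) and $\gamma K/2=A$, the increment of $\Gamma$ over the step is nonpositive in the first case and nonnegative in the second. Also $|d\Gamma/d\ell|\le2\gamma K+A=5A$. Starting from (3.12), induction gives $|\Gamma|\le5A\delta/n$ at the ends of all steps. Hence $|\Gamma|\le10A\delta/n$ throughout.

Put $\sigma_1=\delta p_*/(3q_*)$. For $0\le\sigma\le\sigma_1$ the width stays in $[\ell_*,\ell_*+\delta]$. By (3.12) and (3.13), $\mu\to0$ uniformly on this interval as $n\to\infty$.

The second derivatives $U_{xx}$, $\psi_x$ and $\chi$ are $O(K)$, uniformly in $n$. Along a subsequence, the branches therefore converge in $C^1(\Omega\times[0,\sigma_1])$, and $v_n$ converges weak-$*$ in $L^\infty$ to an even function $v$. The limit $v$ obeys the same bound and support condition as $v_n$. Passing to the limit in (3.7) gives

$$U=h+Wf(U)\qquad\text{for all }0\le\sigma\le\sigma_1. \tag{3.15}$$

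The $o(1)$ estimates of Lemma 2 persist. So $\dot a>0$, and $\dot U(0)$ has the sign of $\psi_*(0)$. At $\sigma=0$ the amplitude is $b$.

For $|x|\le a_*/2$ the term $Vf(U)$ vanishes, so there $U$ is a constant plus $(B+o(1))\cos x$. On $[a_*/2,\bar a]$ we have $U_x<0$ by closeness to $U_*$. Thus $U$ decreases on $[0,\bar a]$.

### 3.4 Closing the Ring

We first use a ring of circumference $4\pi$. Take $\delta<\bar a-a_*$, and for $|x|\le2\pi$ define

$$\hat w(x)=w_0+w_1\cos x+v(x)-\Lambda\,\mathbf 1_{\{|x|>\ell_*+\delta\}}.$$

Extend $r=f(U)$ by zero outside $\Omega$, and put $\hat U=h+\hat w*r$. By (3.15), $\hat U=U$ on $[-a,a]$, and $\hat U\le U<0$ for $a<|x|\le\bar a$.

Suppose $\bar a\le|x|\le2\pi$. Since $\ell_*+\delta<a_*+\bar a<2\pi$, some open part of $(-a_*,a_*)$ lies at ring distance greater than $\ell_*+\delta$ from $x$. By compactness, the integral of $r$ over that part has a positive lower bound, uniformly in $x$ and $\sigma$. A large $\Lambda$ therefore makes $\hat U<0$ at all these points.

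It follows that $f(\hat U)=r$, so $\hat U$ is stationary. The functions $w(x)=2\hat w(2x)$ and $U_\sigma(x)=\hat U(2x)$ solve (2.2) on $\mathbb T$. The map $\sigma\mapsto r$ is $C^1$ into $L^1$ and $w$ is bounded, so the curve $U_\sigma$ is $C^1$ in $C(\mathbb T)$. This proves part (a).

### 3.5 Stability of the Bumps

The translates of $r$ also depend in a $C^1$ way on the shift, as elements of $L^1$. Hence the translates of the $U_\sigma$ form a $C^1$ annulus $\mathcal M\subset C(\mathbb T)$. At $U_\sigma$ its tangent plane is spanned by the even function $\partial_\sigma U_\sigma$ and the odd function $\partial_xU_\sigma$. Both lie in $\ker\mathcal L$.

Products of two bounded operators, taken in either order, have the same nonzero spectrum with the same algebraic multiplicities. The nonzero spectrum of $\mathcal L+I$ is therefore that of the compact self-adjoint operator $D^{1/2}WD^{1/2}$ on $L^2(\Omega)$. The term containing $\Lambda$ drops out because $D$ is supported in $[-a,a]$.

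This operator differs in norm by $o(1)$ from the one in (3.5). So for some $c>0$ it has exactly two eigenvalues above $1-c$, counted with multiplicity. The two tangent vectors show that both equal $1$. This proves (b).

Part (c) follows by the standard argument for normally stable equilibria (see Prüss et al. 2009). We give it because $f$ is not $C^1$.

Let $\Pi$ be the spectral projection onto $\ker\mathcal L$ at $U_\sigma$. Near $U_\sigma$ the annulus is a $C^1$ graph $\xi\mapsto m(\xi)$ over this kernel. Write $u=m(\xi)+y$ with $\Pi y=0$. Estimate (3.9) holds at $U_\sigma$, which meets threshold at only two points. Since $m(\xi)$ is stationary, the right side of (2.1) equals $\mathcal Ly+R$, where $\|R\|\le\epsilon\|y\|$. Here $\epsilon$ is as small as we like on a small enough neighborhood. Thus

$$\xi_t=\Pi R,\qquad y_t=\mathcal Ly+R-m'(\xi)\Pi R.$$

By (b), $e^{t\mathcal L}$ decays exponentially on $\ker\Pi$. Gronwall's inequality gives $\|y(t)\|\le Ce^{-ct/2}\|y(0)\|$ while $u$ remains in the neighborhood. The total variation of $\xi$ is then at most $C\|y(0)\|$. A solution that starts close enough never leaves the neighborhood, and $\xi$ converges exponentially. This completes the proof of Theorem 1. ∎

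## 4 Limits of synaptic tuning for smooth firing rates

The edge term in (3.13) came from the corner. We now show that without a corner, the weight function typically cannot produce a continuum of amplitudes.

Fix $\theta\in[-\infty,\infty)$. Let $\mathcal S$ consist of the smooth functions $f\ge0$ that are bounded together with each derivative, vanish on $(-\infty,\theta]$, and have $f'>0$ on $(\theta,\infty)$. The choice $\theta=-\infty$ gives strictly increasing sigmoids.

We use the topology of uniform convergence of each derivative. Then $\mathcal S$ is a $G_\delta$ subset of a Fréchet space, so its residual subsets are dense.

**Theorem 2.** *There is a residual set of $f\in\mathcal S$ with the following property. For every even $w\in L^1(\mathbb T)$ and every $h\in\mathbb R$, the amplitude $\max U$ is constant on every connected set of solutions of (2.2).*

Some smooth rates satisfy (2.3), so the statement cannot hold for every $f\in\mathcal S$.

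The proof compares two counts, in the manner of metric entropy arguments (Kolmogorov and Tikhomirov 1959). A continuum forces bumps of $M$ different amplitudes to have the same energy. We perturb $f$ independently near each of these amplitudes, which imposes $M$ conditions. To the accuracy required, only about $\sqrt M$ Fourier modes of $w$ are available to meet them.

### 4.1 Energy of Stationary Solutions

For positive integers $L,N$, let $\mathcal K$ be the set of triples $(h,P,T)$ such that

- $|h|\le N$;
- $P$ is an even trigonometric polynomial of degree at most $N$ with $\|P\|_1\le N$;
- $T$ is even and $\|T\|_1\le1/(2L)$.

Given $L$, every pair $(h,w)$ has such a representation with $w=P+T$ for some $N$.

Let $Z$ be the Euclidean space of real trigonometric polynomials of degree at most $N$. Its dimension is $n=2N+1$. Fix a closed cube $Q\subset Z$ whose interior contains the closed ball of radius $\sqrt{2\pi}L$ about zero.

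Suppose $f$ is smooth and $\|f\|,\|f'\|<L$. For each $z\in Z$, the contraction principle gives a unique solution $U(z)$ of

$$U=h+P*z+T*f(U). \tag{4.1}$$

It depends smoothly on $z$. This extends the usual finite mode reduction (Veltz and Faugeras 2010).

Let $F$ be a primitive of $f$ and write $r=f(U(z))$. We use the following form of the energy of Hopfield (1984):

$$E(z)=\tfrac12\langle z,P*z\rangle+\tfrac12\langle r,T*r\rangle-\int F(U(z))\,dx.$$

Since $dU=P*dz+T*dr$, we have $\nabla E=P*(z-r)$.

If $U$ solves (2.2), let $z$ be the orthogonal projection of $f(U)$ onto $Z$. Then $z\in Q$, $U(z)=U$ and $\nabla E(z)=0$. By Sard's theorem, the critical values of $E$ form a null set. Hence the energy is constant on every connected set of stationary solutions.

For a nondegenerate compact interval $J\subset(\theta,\infty)$ with rational ends, let $\mathcal B(J,L,N)$ be the set of $f\in\mathcal S$ with $\|f\|,\|f'\|<L$ that have the following property:

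> For some triple in $\mathcal K$ and some $e\in\mathbb R$, every point of $J$ equals $\max U(z)$ for a critical point $z\in Q$ with $E(z)=e$.

The only possible stationary solution with amplitude at most $\theta$ is $U\equiv h$. So any $f$ violating the conclusion of Theorem 2 lies in one of the countably many sets $\mathcal B(J,L,N)$. It suffices to prove that each of them is nowhere dense.

### 4.2 Perturbing the Firing Rate and the Weights

Fix $\mathcal B=\mathcal B(J,L,N)$, a function $f_0\in\mathcal B$, and an integer $s\ge3n+8$. Let $U_0(z)$ and $E_0(z)$ be the functions above for $f_0$, with a fixed primitive $F_0$. From now on constants may depend on $f_0,J,L,N,s$. They do not depend on the triple in $\mathcal K$ or on the large integer $M$.

The operator $\phi\mapsto\phi-T*(f_0'(U_0)\phi)$ has an inverse of norm at most $2$. Repeated differentiation of (4.1) therefore bounds every $z$-derivative of $U_0$ on bounded sets, uniformly over $\mathcal K$.

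Translation symmetry gives

$$U_0(z)(x+y)=U_0\bigl(z(\cdot+y)\bigr)(x).$$

So all $x$-derivatives of $U_0(z)$ are uniformly bounded too, however rough $T$ may be.

**Lemma 4.** *Let $f=f_0+G'$ be smooth, with $\|f\|,\|f'\|<L$ and $\|G'\|_{C^1}\le\gamma\le1$. Take $F=F_0+G$. Then $\|U(z)-U_0(z)\|=O(\gamma)$ on $Q$, and*

$$E=E_0-\int G(U_0)\,dx+O(\gamma^2)\qquad\text{in }C^1(Q).$$

*Proof.* Let $U_\tau,E_\tau$ correspond to $f_\tau=f_0+\tau G'$, for $0\le\tau\le1$. The contraction estimate gives $U_\tau-U_0=O(\gamma)$. Hence $f_\tau'(U_\tau)-f_0'(U_0)=O(\gamma)$. Differentiating (4.1) then gives $\partial_zU_\tau-\partial_zU_0=O(\gamma)$.

Since $\partial_\tau U_\tau=T*\partial_\tau r$, we have

$$\partial_\tau E_\tau=-\int G(U_\tau)\,dx.$$

Replacing $U_\tau$ by $U_0$ changes this integral by $O(\gamma^2)$. It also changes its gradient $\langle G'(U_\tau),\partial_zU_\tau\rangle$ by $O(\gamma^2)$. Integrate in $\tau$. ∎

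**Lemma 5.** *There is a subset $\mathcal K_M\subset\mathcal K$ with at most $\exp(C\sqrt M\log M)$ elements and the following property. Every triple in $\mathcal K$ can be replaced by one in $\mathcal K_M$ while changing $U_0$, $E_0$ and their first $z$-derivatives by $O(M^{-2s})$ on $Q$.*

*Proof.* Record $h$, the Fourier coefficients of $P$, and the Fourier coefficients of $T$ up to order $\sqrt M$, each to accuracy $M^{-4s}$. This sorts $\mathcal K$ into at most $\exp(C\sqrt M\log M)$ classes. Choose one triple from each.

The Fourier coefficients of $r_0=f_0(U_0(z))$ are $O((1+|k|)^{-8s-1})$. If $T$ and $\tilde T$ belong to triples in the same class, it follows that

$$\|(T-\tilde T)*r_0\|=O(M^{-4s}).$$

By the contraction estimate, the two versions of $U_0$ differ by $O(M^{-4s})$, and so do those of $E_0$. Their second $z$-derivatives are bounded. Interpolation then shows that their first derivatives differ by $O(M^{-2s})$. ∎

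### 4.3 Breaking the Continuum

We use the quantitative Sard theorem for polynomials (Yomdin 1983; Yomdin and Comte 2004; see also Lerario et al. 2024, Theorem G):

> If $R$ is a real polynomial of degree at most $d$ on $\mathbb R^n$ and $\epsilon>0$, then the values of $R$ at those points of a unit ball where $|\nabla R|\le\epsilon$ can be covered by $C(n,d)$ intervals of length $\epsilon$.

Divide $J$ into $M$ equal cells, with midpoints $b_1<\dots<b_M$. Choose smooth functions $0\le\chi_j\le1$, supported in the $j$th cell and equal to $1$ on its middle half, with $\chi_j^{(k)}=O(M^k)$ for each $k$. Let $c_1,\dots,c_M$ be independent and uniformly distributed on $[-M^{-s},M^{-s}]$. Set

$$f_c=f_0+\sum_jc_j\chi_j',\qquad X_j(z)=\int\chi_j(U_0(z))\,dx.$$

Then $\|f_c-f_0\|_{C^k}=O(M^{k+1-s})$. Since $f_0$ and $f_0'$ are positive on $J$, we have $f_c\in\mathcal S$ for large $M$.

Call $c$ *bad* if some $f\in\mathcal B$ satisfies $\|f-f_c\|_{C^1}\le M^{-2s}$. We show that not every $c$ is bad.

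Suppose $c$ is bad. Apply Lemma 4 with $G=\sum_j c_j\chi_j+\int_0^u(f-f_c)$ and $\gamma=O(M^{2-s})$, and then apply Lemma 5. We obtain a triple in $\mathcal K_M$, a number $e$, and points $z_1,\dots,z_M\in Q$ such that $H=E_0-e-\sum_ic_iX_i$ satisfies

$$|H(z_j)|+|\nabla H(z_j)|\le CM^{4-2s},\qquad |\max U_0(z_j)-b_j|\le CM^{2-s}. \tag{4.2}$$

The energy is bounded on $Q$, so we may take $e$ from a fixed grid of $O(M^{2s})$ points. There are then at most $\exp(C\sqrt M\log M)$ choices of the triple and $e$. We fix one choice and estimate the probability that points satisfying (4.2) exist.

The second inequality in (4.2) has two consequences for large $M$. First, $X_i$ vanishes near $z_j$ for every $i>j$. Second, $X_j(z_j)\ge\beta/M$ for a constant $\beta>0$, because $U_0(z_j)$ is uniformly Lipschitz in $x$.

Put $\Phi_j=E_0-e-\sum_{i<j}c_iX_i$. Then (4.2) implies, for every $j$, the event $\mathcal A_j$ that some $z\in Q$ satisfies

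$$X_j\ge\frac\beta M,\qquad |\Phi_j-c_jX_j|+|\nabla(\Phi_j-c_jX_j)|\le CM^{4-2s}. \tag{4.3}$$

This is a closed condition involving only $c_1,\dots,c_j$.

**Lemma 6.** *For large $M$ and any values of $c_1,\dots,c_{j-1}$, the conditional probability of $\mathcal A_j$ is at most $1/2$.*

*Proof.* The function $\Psi=\Phi_j/X_j$ does not depend on $c_j$. At a point satisfying (4.3), we have $|\Psi-c_j|=O(M^{5-2s})$. Since $\nabla X_j=O(M)$, we also have

$$\nabla\Psi=\frac{\nabla(\Phi_j-c_jX_j)-(\Psi-c_j)\nabla X_j}{X_j}=O(M^{7-2s}).$$

Divide $Q$ into $O(M^{3n})$ cubes of side at most $M^{-3}$. Keep those containing a point where $X_j\ge\beta/M$. On each of them $X_j\ge\beta/(2M)$. Derivatives of order $k$ of $\Phi_j$ and $X_j$ are $O(M^k)$, so those of $\Psi$ are $O(M^{2k+1})$.

On each cube let $R$ be the Taylor polynomial of $\Psi$ of degree $2s-1$ at the center. The error in $C^1$ is

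$$O\bigl(M^{4s+1}M^{-3(2s-1)}\bigr)=O(M^{4-2s}).$$

If (4.3) holds in this cube, then $c_j$ is within $O(M^{5-2s})$ of a value that $R$ takes at a point where $|\nabla R|=O(M^{7-2s})$.

By the quantitative Sard theorem, such $c_j$ form a set of measure $O(M^{7-2s})$. Summing over the cubes and dividing by $2M^{-s}$ bounds the probability by $O(M^{3n+7-s})$. This is $O(1/M)$ by the choice of $s$. ∎

By Lemma 6, the events $\mathcal A_1,\dots,\mathcal A_M$ all occur with probability at most $2^{-M}$. Summing over the choices of the triple and $e$ gives

$$\mathbb P(c\text{ is bad})\le2^{-M}\exp(C\sqrt M\log M)<1$$

for large $M$. Hence some $f_c$ has a neighborhood disjoint from $\mathcal B$.

Finally, $\|f_c-f_0\|_{C^{s-2}}=O(1/M)$, and $s$ may be arbitrarily large. Every neighborhood of $f_0$ therefore contains a nonempty open set disjoint from $\mathcal B$. Since $f_0\in\mathcal B$ was arbitrary, $\mathcal B$ is nowhere dense. This proves Theorem 2. ∎

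## 5 Discussion

We have shown that an exact two-dimensional attractor for position and certainty does not require the linear firing rate used by Carroll et al. (2014). For any rate with a corner that is strictly concave above threshold, the weights and uniform input can be tuned to give such an attractor at any chosen suprathreshold amplitude. For a generic smooth rate, no even integrable weight function gives a continuum of amplitudes. The second conclusion also applies to their excitatory-inhibitory network with arbitrary even kernels, since its stationary states solve (2.2).

Theorem 2 includes rates with a hard threshold and a smooth onset, so a threshold alone is not enough. A corner makes the edges of a bump sensitive to the weight at a single distance, and this supplies a new control for each new width. With a smooth rate, stationary profiles are smooth and respond only weakly to the fine structure of the weights. Too few effective parameters remain to correct for the fine structure of the rate.

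The code in Theorem 1 differs from the original one in an observable way. The bumps $A\cos x$ change in gain while their active region stays fixed. In our construction the active region changes with the amplitude, and for concave rates taller bumps are also wider.

Both results have limits. The weights in Theorem 1 are finely tuned and are not claimed to be continuous or unimodal. We have no lower bound on the length of the amplitude interval. Theorem 2 concerns exact continua, so it leaves room for slow drift and for closely spaced discrete levels like those of Cihak and Kilpatrick (2024). It also does not decide the question for any particular smooth rate. Whether some weight function gives the logistic sigmoid an attracting continuum of bump amplitudes remains open.

## References

Amari S (1977) Dynamics of pattern formation in lateral-inhibition type neural fields. Biol Cybern 27:77–87

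Carroll SR, Josić K, Kilpatrick ZP (2014) Encoding certainty in bump attractors. J Comput Neurosci 37:29–48. arXiv:1308.5050

Cihak HL, Kilpatrick ZP (2024) Robustly encoding certainty in a metastable neural circuit model. arXiv:2405.13182

Compte A, Brunel N, Goldman-Rakic PS, Wang XJ (2000) Synaptic mechanisms and network dynamics underlying spatial working memory in a cortical network model. Cereb Cortex 10:910–923

Funahashi S, Bruce CJ, Goldman-Rakic PS (1989) Mnemonic coding of visual space in the monkey's dorsolateral prefrontal cortex. J Neurophysiol 61:331–349

Hopfield JJ (1984) Neurons with graded response have collective computational properties like those of two-state neurons. Proc Natl Acad Sci USA 81:3088–3092

Kolmogorov AN, Tikhomirov VM (1959) ε-entropy and ε-capacity of sets in function spaces. Uspekhi Mat Nauk 14(2):3–86

Kutschireiter A, Basnak MA, Wilson RI, Drugowitsch J (2023) Bayesian inference in ring attractor networks. Proc Natl Acad Sci USA 120:e2210622120

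Lerario A, Rizzi L, Tiberio D (2024) Sard properties for polynomial maps in infinite dimension. arXiv:2407.02296

Prüss J, Simonett G, Zacher R (2009) On convergence of solutions to equilibria for quasilinear parabolic problems. J Differ Equ 246:3902–3931

Ságodi Á, Martín-Sánchez G, Sokół P, Park IM (2024) Back to the continuous attractor. arXiv:2408.00109

Seung HS, Lee DD, Reis BY, Tank DW (2000) Stability of the memory of eye position in a recurrent network of conductance-based model neurons. Neuron 26:259–271

Veltz R, Faugeras O (2010) Local/global analysis of the stationary solutions of some neural field equations. SIAM J Appl Dyn Syst 9:954–998

Wojtak W, Coombes S, Avitabile D, Bicho E, Erlhagen W (2021) A dynamic neural field model of continuous input integration. Biol Cybern 115:451–471

Yomdin Y (1983) The geometry of critical and near-critical values of differentiable mappings. Math Ann 264:495–515

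Yomdin Y, Comte G (2004) Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics 1834, Springer
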